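# The Anisotropy of Total Variation with Diagonal Differences in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total variation of an $n$-dimensional image can be discretized with differences in the $n$ orthogonal directions or in all $(3^n-1)/2$ directions to adjacent pixels. The anisotropy of a discretization is the ratio of the largest to the smallest cost of a flat edge of unit area. For orthogonal differences it is $\sqrt n$. We prove that when all directions are used with equal weights, it is exactly $\frac98\sqrt{1-9^{-n}}$ for every $n\ge2$. Giving weight $2^{-k/2}$ to a difference that changes $k$ coordinates keeps the anisotropy below $\kappa=\sqrt{(1+\sqrt2)/2}\approx1.0987$ in all dimensions. No nonnegative, position-independent weights on these directions achieve a smaller bound uniformly in $n$. The proofs rest on two sharp Khintchine inequalities for symmetric random variables with values in $\{-1,0,1\}$. The lower inequality holds for every mass at zero and confirms a conjecture of Havrilla and Tkocz. The upper inequality holds when that mass is at most $\sqrt2-1$, and its extremal coefficients form a geometric progression.

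## 1 Introduction

Total variation minimization simplifies an image by charging for its edges. In the model of Rudin, Osher and Fatemi [15], the charge does not depend on the orientation of an edge. Coleman, Li and Mariano [4] use instead a sum of absolute differences between adjacent pixels, which is easier to minimize but treats orientations unequally. They point out that in $n$ dimensions there are two versions of this sum. One uses only the coordinate directions, and the other uses all $(3^n-1)/2$ orthogonal and diagonal directions. Their exact solutions concern the first version. We ask how close the second comes to rotation invariance in dimension $n$, and how much closer weights can bring it.

One approach to choosing weights comes from integral geometry. Boykov and Kolmogorov [1] discretize the Cauchy–Crofton formula and recover length or area as the neighborhood grows. That limit gives no sharp error for a neighborhood that reaches only adjacent pixels.

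A second approach is to match the Euclidean cost in selected directions. In the plane, weighting the diagonals by $1/\sqrt2$ leaves a discrepancy of about 8% [2, 16]. Weights that vary periodically with position have also been optimized numerically [3]. These calculations are made in a fixed low dimension, where finitely many cases can be examined. We know of no sharp result for general $n$.

The question can be restated as a comparison of the first and second moments of $\sum a_iX_i$, where the $X_i$ are independent and symmetric, take values in $\{-1,0,1\}$, and vanish with probability $\rho$. Equal weights correspond to $\rho=1/3$. For $\rho=0$ the sharp lower bound is due to Szarek [17], and Haagerup [9] gave a Fourier proof. For $\rho\ge1/2$ it is due to Oleszkiewicz [14] and to Havrilla and Tkocz [10]. The latter authors conjectured that their result extends to $\rho\ge\sqrt2-1$ [10, Section 4]. Eskenazis, Nayar and Tkocz [6] treat laws very close to that of a random sign, provided that no coefficient dominates. None of these results covers $\rho=1/3$.

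Less is known about the upper bound. For variables uniform on an interval, the sharp ratio of the two norms is $\sqrt3/2$ [12]. For $\rho=1/2$, a sharp dimension-free bound follows from Glasser's inequality for the mean difference [8]. We have found no earlier sharp bound for $0<\rho<1/2$.

We prove the sharp lower bound for every $\rho$ and the sharp upper bound for $\rho\le\sqrt2-1$. Together they give the exact anisotropy of a family of discretizations that includes the one in [4]. We then show that one member of this family is asymptotically optimal among all nonnegative weights that do not depend on position.

Section 2 defines the anisotropy and states the results on total variation. Section 3 states the moment inequalities. All proofs are in the appendix.

## 2 Total Variation with Diagonal Differences

Let $n\ge2$ and $V=\{-1,0,1\}^n\setminus\{0\}$. For $v\in V$, let $k(v)$ be the number of nonzero entries of $v$. A *system of weights* is a family of numbers $w_v=w_{-v}\ge0$, $v\in V$, not all zero. For an image $x$ on a periodic cubic grid, define

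$$\mathrm{TV}_w(x)=\frac12\sum_{v\in V}w_v\sum_i|x(i+v)-x(i)|,\qquad \phi_w(a)=\frac12\sum_{v\in V}w_v\,|v\cdot a|.$$

For a unit vector $a$, the number $\phi_w(a)$ is the cost per unit area of a flat edge with normal $a$ and height one. The *anisotropy* of $w$ is

$$A(w)=\frac{\max_{\|a\|_2=1}\phi_w(a)}{\min_{\|a\|_2=1}\phi_w(a)}\in[1,\infty].$$

Equivalently, $A(w)$ is the ratio of the circumradius to the inradius of the zonotope with support function $\phi_w$. Equal weights on the orthogonal directions alone give $A=\sqrt n$.

A simple example shows how this number enters the solutions. The Image Simplification problem of [4], written with a Lagrange multiplier, is

$$\min_x\ \mu\,\mathrm{TV}_w(x)+\tfrac12\|x-x_0\|_2^2,\qquad \mu>0. \tag{1}$$

The following lemma applies the construction in [4, Theorem 1] to bands with any rational normal.

**Lemma 1 (Oblique Bands)** *Let $\nu\in\mathbb Z^n$ have greatest common divisor one, and let $T$ be a positive integer divisible by every nonzero $v\cdot\nu$, $v\in V$. On $(\mathbb Z/2T\mathbb Z)^n$, set $x_0(i)=1$ if $\nu\cdot i\in\{0,\dots,T-1\}$ modulo $2T$, and $x_0(i)=-1$ otherwise. Let $W=T/\|\nu\|_2$ be the width of the bands. Then the solution of (1) is*

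$$x_*=\Big(1-\frac{2\mu}{W}\,\phi_w\big(\nu/\|\nu\|_2\big)\Big)_+x_0 .$$

Thus $A(w)$ is the factor by which orientation can change the value of $\mu/W$ at which a pattern of bands disappears.

Throughout the paper we write

$$\rho_*=\sqrt2-1,\qquad \kappa=\frac1{\sqrt{1-\rho_*^2}}=\sqrt{\frac{1+\sqrt2}{2}}=1.09868\ldots$$

**Theorem 1 (Geometric Weights)** *Let $n\ge2$, $t\ge1/\sqrt2$, $w_v=t^{k(v)}$ and $\rho=1/(1+2t)$. Then*

$$A(w)=\frac{\sqrt2}{1+\rho}\sqrt{\frac{1-\rho^{2n}}{1-\rho^2}}.$$

*The cost is smallest in the direction $(1,1,0,\dots,0)$ and largest in the direction $(1,\rho,\dots,\rho^{n-1})$. In particular,*

$$A(w)=\tfrac98\sqrt{1-9^{-n}}\ \text{ if } w_v=1,\qquad A(w)=\kappa\sqrt{1-\rho_*^{2n}}\ \text{ if } w_v=2^{-k(v)/2}.$$

The table compares the three discretizations.

| Differences | $n=2$ | $n=3$ | $n=4$ | $n\to\infty$ |
|---|---|---|---|---|
| Orthogonal | 1.4142 | 1.7321 | 2 | $\infty$ |
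| All, equal weights | 1.1180 | 1.1242 | 1.1249 | 1.1250 |
| All, weights $2^{-k/2}$ | 1.0824 | 1.0959 | 1.0982 | 1.0987 |

The geometric weights have only one parameter, whereas a general system has $(3^n-1)/2$. In high dimension the additional freedom gains nothing.

**Theorem 2 (Best Weights)** *For $n\ge2$, every system of weights satisfies*

$$A(w)^2\ge\kappa^2-\frac1{4(n-1)}.$$

*Consequently, $\sup_n\inf_wA(w)=\lim_{n\to\infty}\inf_wA(w)=\kappa$.*

*Moreover, suppose that $w^{(n)}$ is a system of weights in dimension $n$ with $A(w^{(n)})\to\kappa$. If $v$ is drawn with probability proportional to $k(v)w^{(n)}_v$, then $k(v)/n\to2-\sqrt2$ in probability.*

The planar weight $1/\sqrt2$ suggests dividing each difference by the length of its step. In high dimension this extension of the planar rule gives no improvement over equal weights.

**Corollary 1** *Fix a real number $\gamma$ and let $w_v=\|v\|_2^{-\gamma}$. Then $A(w)\to9/8$ as $n\to\infty$.*

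## 3 Sums of Three-Valued Random Variables

Let $0\le\rho\le1$ and $p=1-\rho$. Let $X_1,X_2,\dots$ be independent, with

$$P(X_i=0)=\rho,\qquad P(X_i=1)=P(X_i=-1)=p/2.$$

For $a\in\mathbb R^n$, put $S=\sum_i a_iX_i$. Then $ES^2=p\|a\|_2^2$.

**Theorem 3 (Lower Moment Bound)** *For every $\rho\in[0,1]$ and every $a\in\mathbb R^n$,*

$$E|S|\ge p\,\min\Big\{1,\frac{1+\rho}{\sqrt2}\Big\}\|a\|_2 .$$

*Equality holds at $(1,1,0,\dots,0)$ if $\rho\le\rho_*$, and at $(1,0,\dots,0)$ if $\rho\ge\rho_*$.*

The conjecture of Havrilla and Tkocz concerns general symmetric laws, and it follows from this case.

**Corollary 2** *Let $Y_1,Y_2,\dots$ be independent copies of an integrable symmetric random variable $Y$ with $P(Y=0)\ge\sqrt2-1$. Then $E|\sum a_iY_i|\ge E|Y|\,\|a\|_2$ for all $a\in\mathbb R^n$.*

As noted in [10], the threshold $\sqrt2-1$ cannot be lowered.

**Theorem 4 (Upper Moment Bound)** *For $0\le\rho\le\rho_*$ and every $a\in\mathbb R^n$,*

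$$E|S|\le p\sqrt{\frac{1-\rho^{2n}}{1-\rho^2}}\ \|a\|_2 .$$

*Equality holds at $(1,\rho,\dots,\rho^{n-1})$.*

The sharp dimension-free bound is therefore $E|S|\le(1+\rho)^{-1/2}(ES^2)^{1/2}$. For $0<\rho\le\rho_*$, this constant exceeds both the value for one summand and the Gaussian value. The theorem can be read as a sharp inequality of Friedgut–Kalai–Naor type [7], because it determines how closely a linear function of the $X_i$ can approximate a function with values $\pm1$.

## 4 Concluding Remarks

Diagonal differences remove the growth of the anisotropy with dimension. With equal weights, the costs of two flat edges of equal area and height differ by a factor of less than $9/8$. The weights $2^{-k/2}$ reduce this factor to $\kappa$, which is the best dimension-free constant for nonnegative, position-independent weights on adjacent pixels.

For a fixed $n\ge3$, our bounds determine the best anisotropy only to within $O(1/n)$. We do not claim that the geometric weights are optimal in any one such dimension. We also have not determined the upper moment constant for general $\rho>\rho_*$.

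## 5 Appendix: proofs

We write

$$\psi(t)=E\cos(tX_1)=\rho+p\cos t,\qquad b=1-2\rho .$$

When $\rho\le1/2$, the function $\psi$ takes values in $[-b,1]$, and so does any product of its values. For $0<\rho<1$, the condition $\rho\le\rho_*$ is equivalent to each of

$$\frac p{1+\rho}\ge\rho,\qquad \frac p2\ge\frac\rho{1+\rho},\qquad \frac{1+\rho}{\sqrt2}\le1. \tag{2}$$

**Proof of Lemma 1:** Fix $v$ with $s=|v\cdot\nu|>0$. Along each cycle $i+\mathbb Zv$, the image consists of alternating runs of $T/s$ pixels. On an edge $(i,i+v)$ where $x_0$ jumps, let $\lambda(i)$ be the sign of the jump. Interpolate $\lambda$ linearly between jumps. Then $|\lambda|\le1$ and

$$\lambda(i-v)-\lambda(i)=(2s/T)\,x_0(i).$$

Hence $(2s/T)x_0$ is a subgradient of $\sum_i|x(i+v)-x(i)|$ at $x_0$. For $s=0$ the same holds with $\lambda=0$.

Summing over $v$ gives $\gamma x_0\in\partial\,\mathrm{TV}_w(x_0)$, where $\gamma=2\phi_w(\nu)/T$. By homogeneity, $\gamma x_0$ is a subgradient at every positive multiple of $x_0$, and every $cx_0$ with $0\le c\le\gamma$ is a subgradient at zero. So $x_*=(1-\mu\gamma)_+x_0$ satisfies $x_0-x_*\in\mu\,\partial\,\mathrm{TV}_w(x_*)$. This condition characterizes the unique solution of (1). ∎

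The proof of Theorem 3 starts from Haagerup's integral [9]. We study that integral through a distribution function, in the spirit of Nazarov and Podkorytov [13].

**Lemma 2 (Monotonicity of Haagerup's Integral)** *If $0\le\rho\le1/2$, then*

$$F(s)=\frac2\pi\int_0^\infty\big(1-|\psi(t/\sqrt s)|^s\big)\frac{dt}{t^2}$$

*is nondecreasing for $s>0$.*

**Proof:** Rescale $t$ and use $\sum_{j\in\mathbb Z}(t+2\pi j)^{-2}=1/(4\sin^2(t/2))$ to obtain

$$F(s)=\frac1{2\pi\sqrt s}\int_0^\pi\frac{1-|\psi(t)|^s}{\sin^2(t/2)}\,dt .$$

For $0<c<1$, the set of $t\in(0,\pi)$ with $|\psi(t)|<c$ is an interval. Since $\cot^2(t/2)=(b+\psi(t))/(1-\psi(t))$, the integral of $1/\sin^2(t/2)$ over this interval is $2N(c)$, where

$$N(c)=\sqrt{\frac{b+c}{1-c}}-\sqrt{\frac{(b-c)_+}{1+c}} .$$

Put $m(x)=\sqrt x\,N(e^{-x})$. The identity $1-|\psi|^s=\int_0^\infty se^{-sx}\mathbf 1\{|\psi|<e^{-x}\}\,dx$ gives

$$F(s)=\frac{\sqrt s}\pi\int_0^\infty e^{-sx}N(e^{-x})\,dx=\frac1\pi\int_0^\infty e^{-y}y^{-1/2}\,m(y/s)\,dy .$$

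It suffices to show that the continuous function $m$ is decreasing. Write $c=e^{-x}$. Where $c>b$,

$$\frac d{dx}\log m^2=\Big(\frac1x-\frac1{e^x-1}\Big)-\frac c{b+c}<\frac12-\frac12=0 .$$

Here we used $\coth(x/2)>2/x$. Where $c<b$, rationalizing the difference in $N$ gives

$$m(x)=\sqrt{\frac x{e^{2x}-1}}\cdot\frac{2(1+b)}{D(c)},\qquad D(c)=\sqrt{(b+c)(1+c)}+\sqrt{(b-c)(1-c)} .$$

The first factor decreases in $x$. Also,

$$D^2=2(b+c^2)+2\sqrt{(b^2-c^2)(1-c^2)},\qquad \frac{d(D^2)}{d(c^2)}=2-\frac{(b^2-c^2)+(1-c^2)}{\sqrt{(b^2-c^2)(1-c^2)}}\le0 .$$

Thus $1/D$ is nonincreasing in $x$, and $m$ is decreasing. ∎

**Proof of Theorem 3:** The equality cases follow from $E|X_1|=p$ and $E|X_1+X_2|=p(1+\rho)$. We first assume $\rho\le\rho_*$ and prove

$$E|S|\ge\frac{p(1+\rho)}{\sqrt2}\|a\|_2. \tag{3}$$

*No dominant coefficient.* Suppose that $\|a\|_2=1$ and $0<a_i^2\le1/2$ for all $i$. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ and the weighted inequality of arithmetic and geometric means give

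$$E|S|=\frac2\pi\int_0^\infty\Big(1-\prod_i\psi(a_it)\Big)\frac{dt}{t^2}\ge\sum_ia_i^2F(a_i^{-2}).$$

By Lemma 2, the right side is at least $F(2)=E|X_1+X_2|/\sqrt2$. This proves (3) whenever $\max_i a_i^2\le\|a\|_2^2/2$.

*A dominant coefficient.* Now write $S=Y+R$, where $Y=uX_1$, the coefficients of $R$ have norm $y$, and $u>y$. Let $Y',R'$ be independent copies of $Y,R$. The sum $R+R'$ has no dominant coefficient, so

$$E|R+R'|\ge p(1+\rho)y,\qquad\text{and hence}\qquad E|R|\ge py/2. \tag{4}$$

Suppose first that $y<u/4$. Conditioning on $R$ and on whether $X_1=0$ gives

$$E|S|=pE\max(u,|R|)+\rho E|R|\ge p(u+\rho y/2).$$

Also $\|a\|_2\le u+y^2/(2u)\le u+y/8$. If $\rho\ge1/4$, then (3) follows from (2). If $\rho<1/4$, it follows because $(1+\rho)\|a\|_2/\sqrt2<0.89\cdot\frac{33}{32}u<u$.

Suppose next that $y\ge u/4$, and put $\Delta(x)=P(Y>x)-P(R>x)$. Expressing mean differences through distribution functions and using symmetry gives the classical identity

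$$E|Y+R|=\tfrac12E|Y+Y'|+\tfrac12E|R+R'|+2\int_0^\infty\Delta(x)^2\,dx. \tag{5}$$

Since $\Delta(x)\le0$ for $x\ge u$, the Cauchy–Schwarz inequality gives

$$p(u^2-y^2)=EY^2-ER^2=4\int_0^\infty x\Delta\,dx\le4\Big(\frac{u^3}3\Big)^{1/2}\Big(\int_0^u\Delta^2\,dx\Big)^{1/2}.$$

Inserting this and (4) in (5), we get

$$E|S|\ge p(1+\rho)\frac{u+y}2+\frac{3p^2(u^2-y^2)^2}{8u^3}.$$

On the other hand,

$$\sqrt{\frac{u^2+y^2}2}\le\frac{u+y}2+\frac{(u-y)^2}{4(u+y)} .$$

So (3) holds provided that $\frac32(1+y/u)^3\ge(1+\rho)/p$. The left side is at least $\frac32(5/4)^3>2.9$, and the right side is at most $1+\sqrt2$. This completes the proof of (3).

*Larger $\rho$.* If $\rho>\rho_*$, write $X_i=\delta_iX_i^*$. Here the $X_i^*$ have parameter $\rho_*$, the $\delta_i$ are Bernoulli variables of mean $p/(1-\rho_*)$, and all are independent. Jensen's inequality in the $\delta_i$ and (3) give

$$E|S|\ge\frac p{1-\rho_*}E\Big|\sum_i a_iX_i^*\Big|\ge p\|a\|_2 .\qquad∎$$

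**Proof of Corollary 2:** Assume that $Y$ is not identically zero, and take $\rho=P(Y=0)$. We can write $Y_i=X_iU_i$, where the $U_i$ are independent of each other and of the $X_i$, and have the law of $|Y|$ given $Y\ne0$. Jensen's inequality in the $U_i$ and Theorem 3 give $E|\sum a_iY_i|\ge EU_1\,p\|a\|_2=E|Y|\,\|a\|_2$. ∎

For Theorem 4, fix $0<\rho\le\rho_*$ and define

$$\theta=\frac\rho{1+\rho},\qquad g(x)=\min\{(|x|-1)^2,\,1\}.$$

We will show that $Eg(S)\ge\theta$ for all coefficients, with no normalization. The truncation in $g$ makes an induction possible. One lemma removes a large coefficient, and another treats the case in which none is large.

**Lemma 3 (Removing a Large Coefficient)** *Suppose $u>0$ and $pu^2\ge\theta$. Then there are $\alpha,\beta\ge0$ with $\alpha+\beta\theta\ge\theta$ such that*

$$Eg(x+uX_1)\ge\alpha+\beta g(x/\rho)\qquad\text{for all real }x.$$

**Proof:** Let

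$$H(x)=\tfrac p2g(x-u)+\rho g(x)+\tfrac p2g(x+u),$$

and set

$$\alpha_0=\rho p+p(1-u)^2,\qquad d=\min\{u,|2-u|\},\qquad M=\min\{\rho,\ pu^2,\ p/2+p\theta d^2\}.$$

We first prove

$$H(x)\ge\min\{\alpha_0+(|x|-\rho)^2,\ M\}. \tag{6}$$

The function $g(y)$ is the minimum of $(y-1)^2$, $(y+1)^2$ and $1$. Label each of the points $x-u$, $x$, $x+u$ by $1$, $-1$ or $*$, according to which of these three expressions attains the minimum.

- If the middle label is $*$, then $H\ge\rho$. If both outer labels are $*$, then $H\ge p\ge\rho$.
- If the only label $*$ is an outer one, then $H=p/2+\rho e^2+(p/2)f^2$. Here $e,f$ are the differences between the other two points and their labels, so $|e-f|\ge d$. Minimizing over $e,f$ gives $H\ge p/2+p\theta d^2$.
- Suppose the labels are $l_-,l_0,l_+\in\{\pm1\}$. The outer terms contribute at least $p\,(u-(l_+-l_-)/2)^2$. This is at least $pu^2$ unless $(l_-,l_+)=(-1,1)$. In that remaining case, $H=\alpha_0+(x-\rho l_0)^2$.

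This proves (6). By (2) and the hypothesis on $u$, we have $M\ge\theta$. Next we check that

$$\alpha_0+\rho M\ge\rho, \tag{7}$$

taking the three terms in $M$ in turn. For the first, $\alpha_0+\rho^2\ge\rho p+\rho^2=\rho$. For the second, (2) gives

$$\alpha_0+\rho pu^2=\rho p+p\big((1-u)^2+\rho u^2\big)\ge\rho p+\frac{p\rho}{1+\rho}\ge\rho .$$

For the third, $|1-u|+d\ge1$ implies $(1-u)^2+\rho\theta d^2\ge\rho\theta/(1+\rho\theta)$. Therefore

$$\alpha_0+\rho(p/2+p\theta d^2)\ge\rho\,p\Big(\frac32+\frac\rho{1+\rho+\rho^2}\Big).$$

If $\rho\le1/3$, the factor multiplying $\rho$ is at least $3p/2\ge1$. If $1/3\le\rho\le\rho_*$, it is at least $(2-\sqrt2)(\frac32+\frac3{13})>1.01$. This proves (7).

If $\alpha_0\ge\theta$, take $\alpha=\theta$ and $\beta=0$. Otherwise take $\alpha=\alpha_0$ and $\beta=\min\{\rho^2,M-\alpha_0\}$. Then $\beta g(x/\rho)$ is at most both $(|x|-\rho)^2$ and $M-\alpha_0$, so (6) gives the pointwise inequality. Finally,

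$$\alpha_0+\rho^2\theta\ge\rho p+\rho^2\theta=\theta,\qquad \alpha_0+(M-\alpha_0)\theta=\frac{\alpha_0+\rho M}{1+\rho}\ge\theta .$$

Hence $\alpha+\beta\theta\ge\theta$ for either value of $\beta$. ∎

The next proof uses a periodic minorant of $g$. Related estimates of a characteristic function at a few frequencies have been used to bound first-level Fourier weight on the Boolean cube; see [11].

**Lemma 4 (Small Coefficients)** *If $pa_i^2<\theta$ for all $i$, then $Eg(S)\ge\theta$.*

**Proof:** Put $\chi_j=E\cos(\pi jS)=\prod_i\psi(\pi ja_i)$. All these numbers are at least $-b$.

We claim that $\chi_1\ge0$. Let $u=|a_i|$, so that $u^2<\rho/(1-\rho^2)\le1/2$. If $u\le1/2$, then $\psi(\pi u)\ge0$. If $u>1/2$, then

$$-\cos\pi u\le\pi(u-\tfrac12),\qquad \rho/p>(1+\rho)u^2 .$$

So $\psi(\pi u)\ge0$ provided that $\pi(u-\frac12)/u^2\le1+\rho$. The left side increases on $[1/2,1]$. When $\rho\le1/3$, we have $u^2<3/8$ and the left side is less than $0.95$. When $\rho>1/3$, it is less than $1.31<4/3$. This proves the claim.

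Now

$$g(x)\ge\operatorname{dist}(x,2\mathbb Z+1)^2=\frac13+\frac4{\pi^2}\sum_{j\ge1}\frac{\cos\pi jx}{j^2}.$$

Define $c_j=(91-11j)/900$ for $0\le j\le5$ and $c_j=j^{-2}$ for $j\ge5$. The linear formula agrees with $j^{-2}$ at $j=5$ and $j=6$, so the sequence is convex. It is also summable. A convex sequence tending to zero satisfies $c_0/2+\sum_{j\ge1}c_j\cos jt\ge0$, because summing by parts twice expresses the series as a nonnegative combination of Fejér kernels [18, Chapter V]. Consequently,

$$\sum_{j\ge1}\frac{\chi_j}{j^2}\ge-\frac{91}{1800}+\frac{820\chi_1+156\chi_2+42\chi_3+9.25\chi_4}{900}\ge-\frac{182+829b}{3600}.$$

It follows that

$$Eg(S)\ge\frac13-\frac{182+829(1-2\rho)}{900\pi^2}.$$

At $\rho=\rho_*$, the right side exceeds $0.296$, while $\theta=1-1/\sqrt2<0.293$. The derivative of the right side with respect to $\rho$ is less than $0.19$. The derivative of $\theta$ is at least $1/2$ on $[0,\rho_*]$. So the right side exceeds $\theta$ throughout this interval. ∎

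**Proof of Theorem 4:** For $\rho=0$ the bound is the Cauchy–Schwarz inequality, so assume $\rho>0$.

We prove $Eg(S)\ge\theta$ by induction on $n$. For $n=0$ we have $g(0)=1$. If Lemma 4 applies, there is nothing more to show. Otherwise we may write $S=uX_1+R$ with $u>0$ and $pu^2\ge\theta$. Lemma 3 and the induction hypothesis for $R/\rho$ give

$$Eg(S)\ge\alpha+\beta Eg(R/\rho)\ge\alpha+\beta\theta\ge\theta .$$

Apply this to $tS$ with $t\ge0$. Since $g(x)\le(|x|-1)^2$, we obtain $t^2p\|a\|_2^2-2tE|S|+1\ge\theta$. Minimizing over $t$ gives, in every dimension,

$$E|S|\le K\|a\|_2,\qquad K=\frac p{\sqrt{1-\rho^2}}. \tag{8}$$

To obtain the constant for a fixed $n$, we add coordinates. Let $X=(X_1,\dots,X_n)$ and $X'=(X_{n+1},\dots,X_{n+m})$. Let $\ell(v)$ denote the first nonzero entry of a vector $v$, with $\ell(0)=0$. Define

$$f=\begin{cases}\operatorname{sgn}(a\cdot X)&\text{if }X\ne0,\\ \ell(X')&\text{if }X=0.\end{cases}$$

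The vector $z=E[f\,(X,X')]$ is

$$z=\big(y,\ p\rho^n,\ p\rho^{n+1},\dots,p\rho^{n+m-1}\big),\qquad y=E[\operatorname{sgn}(a\cdot X)X].$$

Because $|f|\le1$, inequality (8) gives $\|z\|_2^2\le E|z\cdot(X,X')|\le K\|z\|_2$. Letting $m\to\infty$ yields $\|y\|_2^2\le K^2(1-\rho^{2n})$. Since $E|S|=a\cdot y$, the bound follows.

For $a=(1,\rho,\dots,\rho^{n-1})$ we have $E|S|\ge E[\ell(X)S]=p\|a\|_2^2$. This equals the upper bound. ∎

**Proof of Theorem 1:** With $\rho=1/(1+2t)$ we have $0<\rho\le\rho_*$ and $P(X=v)=\rho^nt^{k(v)}$. Hence $\phi_w(a)$ is a constant multiple of $E|S|$. Divide the bound in Theorem 4 by the bound in Theorem 3. Both are attained, in the stated directions. The choices $t=1$ and $t=1/\sqrt2$ give $\rho=1/3$ and $\rho=\rho_*$. ∎

The idea behind the last theorem is that symmetric weights resemble a mixture of geometric weights, as in the finite de Finetti theorem [5]. A convexity argument then shows that mixing does not help.

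**Proof of Theorem 2:** Average $w$ over permutations and sign changes of the coordinates. This does not increase $A(w)$, and it does not change the law of $k(v)$ in the statement. So we may assume that $w$ has these symmetries. For $1\le j\le n$, put

$$z_j=\frac12\sum\{w_v:\ v_1=\dots=v_{j-1}=0,\ v_j\ne0\}.$$

Symmetry under sign changes gives

$$\phi_w(e_1)=z_1,\qquad \phi_w(e_1+e_2)=z_1+z_2,\qquad \phi_w(z)\ge\frac12\sum_vw_v\,\ell(v)\,(v\cdot z)=\|z\|_2^2 .$$

With $r=z_2/z_1$, these imply

$$A(w)^2\ge\max\Big\{1,\frac2{(1+r)^2}\Big\}\sum_{j=0}^{n-1}\Big(\frac{z_{j+1}}{z_1}\Big)^2. \tag{9}$$

Let $N=n-1$. Draw $v$ with probability proportional to $w_v\mathbf 1\{v_1\ne0\}$, and let $J=n-k(v)$ be its number of zeros. Then $k(v)$ has the law in the statement. Given $J$, the positions of the zeros form a uniform random subset of $\{2,\dots,n\}$. Permutation symmetry therefore gives

$$\frac{z_{j+1}}{z_1}=P(v_2=\dots=v_{j+1}=0)=E\prod_{i=0}^{j-1}\frac{J-i}{N-i}\qquad(0\le j\le N).$$

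In particular, $r=EJ/N\in[0,1]$. Define $P_j(x)=\prod_{i=0}^{j-1}(x-i/N)_+$. This function is convex and nondecreasing on $[0,1]$, and it vanishes there if $j>N$. By Jensen's inequality,

$$z_{j+1}/z_1\ge EP_j(J/N)\ge P_j(r). \tag{10}$$

For $0<x<1$ we have $P_j(x)^2\ge x^{2j}\big(1-j(j-1)/(Nx)\big)$. Summing over $j\ge0$ gives, for $0\le x<1$,

$$Q(x):=\sum_{j\ge0}P_j(x)^2\ge\frac1{1-x^2}\Big(1-\frac{2x^3}{N(1-x^2)^2}\Big).$$

For $x\le\rho_*$, the last factor is at least $1-\rho_*/(2N)>0$, because $1-\rho_*^2=2\rho_*$. The function

$$h(x)=\frac{\max\{1,\,2/(1+x)^2\}}{1-x^2}$$

decreases strictly on $[0,\rho_*]$ and increases strictly on $[\rho_*,1)$, with $h(\rho_*)=\kappa^2$.

If $r\le\rho_*$, then (9) and (10) give $A(w)^2\ge\kappa^2(1-\rho_*/(2N))$. If $r>\rho_*$, the same bound follows from $Q(r)\ge Q(\rho_*)$. Since $\kappa^2\rho_*=1/2$, this is the asserted inequality. Theorem 1 shows that $\inf_wA(w)<\kappa$ for every $n$, which gives the statement about the supremum and the limit.

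Finally, suppose $A(w^{(n)})\to\kappa$. Take any subsequence along which $r\to\bar r$ and $\operatorname{Var}(J/N)\to\eta$. For each fixed $j$, we have $P_j(r)\to\bar r^{\,j}$. For $j=2$, the first inequality in (10) gives the stronger estimate

$$z_3/z_1\ge r^2-r/N+\operatorname{Var}(J/N).$$

Fatou's lemma in (9) now yields $\kappa^2\ge h(\bar r)+\eta^2$, where $h(1)=\infty$. Hence $\bar r=\rho_*$ and $\eta=0$. Thus $J/N\to\rho_*$ in probability, and $k(v)/n\to2-\sqrt2$. ∎

**Proof of Corollary 1:** Take $\rho=1/3$, so that $X$ is uniform on $\{-1,0,1\}^n$. Put $U=(3k(X)/(2n))^{-\gamma/2}$ for $X\ne0$, and $U=0$ for $X=0$. Then $\phi_w(a)$ is a constant multiple of $E[U|S|]$.

The variable $U$ is bounded by a fixed power of $n$, and $k(X)/n$ concentrates exponentially at $2/3$. Therefore $E(U-1)^2\to0$. By the Cauchy–Schwarz inequality, $E[U|S|]-E|S|\to0$ uniformly over unit vectors $a$. Theorems 3 and 4 show that the minimum and maximum of $E|S|$ over unit vectors have positive limits with ratio $9/8$. ∎
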